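# A law of the logarithm for the block maxima posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical Bayes posterior based on $k$ block maxima is known to contract at rate $k^{-1/2}$, in probability, along a deterministic sequence of block sizes $m$. We determine how far this theory extends to almost sure statements and to block sizes chosen from the data. We assume independent and identically distributed observations, a tail index above $-1/2$, a second-order von Mises condition with bounded asymptotic bias, and a regular prior. Over any set of block sizes of order $m$ that yield $N\to\infty$ different numbers of blocks, the errors of the posterior medians fill an explicit ellipsoid scaled by $\sqrt{2\log N/k}$. If $m$ grows smoothly like a power of $k$, the exact almost sure contraction rate is $\sqrt{\log k/k}$, so the law of the iterated logarithm fails. With negligible bias and asymptotically equal candidate block sizes, upper credible bounds keep their level under every selection rule if and only if the candidates differ by $o(m/k)$. In the same setting, choosing among well-separated candidates by the best probability plot drives the coverage of the tail index to zero, as the number of candidates and then the number of plotting positions increase.

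## 1 Introduction

The block maxima (BM) method cuts a sample of size $n=mk$ into $k$ consecutive blocks of $m$ observations and fits a Generalised Extreme Value (GEV) distribution to the $k$ maxima. The GEV law is only a limit, so a realistic theory lets $m$ grow with $k$. Dombry (2015) and Dombry and Ferreira (2019) built such a theory for maximum likelihood. Padoan and Rizzelli (2022), hereafter PR, built it for an empirical Bayes (EB) posterior. They show that the maxima are contiguous to an independent and identically distributed (iid) GEV sample. They then obtain contraction at rate $k^{-1/2}$, asymptotic normality and, when the bias is negligible, nominal coverage. Carl, Padoan and Rizzelli (2025) obtain such results under weaker conditions and for time series. All these rates and limit theorems hold in probability, along one deterministic sequence of block sizes. There are two reasons to ask whether this restriction can be lifted.

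The first reason is theoretical. For an iid GEV sequence the score obeys the law of the iterated logarithm, which suggests the almost sure rate $\sqrt{\log\log k/k}$. Dombry (2015) proves almost sure consistency in the BM setting, but we know of no almost sure rate. Contiguity cannot provide one, because it compares laws one sample size at a time.

The second reason is practical. When the calendar does not dictate the block size, it is commonly chosen by a goodness-of-fit measure; see the review in Belzile and Davison (2026) and the application in Vidagbandji et al. (2026). For the Hill estimator, a random number of order statistics is harmless once its ratio to a suitable deterministic one tends to one (Hall and Welsh, 1985). For sliding block maxima, Zou, Volgushev and Bücher (2021) prove a functional limit theorem whose limit is continuous in the block size. One might expect the same stability from ordinary, disjoint blocks.

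In this article we show that both expectations are false, and we find the exact limits. We work with iid data, a tail index $\gamma_0>-1/2$, and versions of the smoothness, bias and prior conditions of PR (Conditions 2.1 and 2.2). The mechanism is simple. Replacing $m$ by $m+d$ moves the $i$-th block boundary by $id$. Once $d$ is much larger than $m/k$, the two partitions are out of phase, and a fixed share of the estimation error is drawn afresh.

Our first contribution is a law of the logarithm with an explicit limit set. It gives the exact uniform contraction rate over any set of block sizes of order $m$ (Theorem 3.2). It also gives the exact almost sure rate when $m$ grows smoothly like a power of $k$ (Theorem 3.3). Both rest on a Bernstein–von Mises theorem that holds simultaneously for all block sizes of order $m$ (Theorem 3.1).

Our second contribution concerns coverage when the bias is negligible and the candidate block sizes are asymptotically equal. We give a necessary and sufficient condition for upper credible bounds to survive every selection rule (Theorem 3.4). We also show that, in an iterated limit, selecting the best-fitting block size inflates the variance of the tail index estimate by an arbitrarily large factor (Theorem 3.5). None of these effects is due to bias: all occur when the observations are exactly GEV.

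The share of the variance that is drawn afresh equals the gap between the disjoint and sliding blocks variances. That gap was studied by Robert, Segers and Ferro (2009), Bücher and Segers (2018) and Zou et al. (2021). Laws of the single logarithm are classical for arrays of independent variables (Hu and Weber, 1992), whereas here all rows are built from one sequence. Our main tools are the testing argument of Schwartz (1965), the hazard representation of Ritov and Wellner (1988) and Efron and Johnstone (1990), and the Gaussian approximation of Chernozhukov, Chetverikov and Kato (2017).

Section 2 describes the setting and the EB procedure. Section 3 states and discusses the results. All proofs are in the Appendix.

## 2 Background

### 2.1 Setting and notation

Let $X_1,X_2,\ldots$ be iid with distribution $F_0$, and put $V(t)=F_0^{\leftarrow}(e^{-1/t})$. We may write $X_t=V(1/\xi_t)$ with $\xi_t$ iid standard exponential. Let $m=m_k$ be a deterministic reference block size and $n=mk$. Limits are taken as $k\to\infty$.

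**Condition 2.1.**

(a) For large $t$, $V$ is twice differentiable with $V'>0$. For some $\gamma_0>-1/2$, the function $A(t)=tV''(t)/V'(t)+1-\gamma_0$ eventually satisfies $|A|\le\bar A$, where $\bar A>0$ tends to zero and is regularly varying with index $\rho\le0$.

(b) The sequence $\lambda_k=\sqrt k\,\bar A(m)$ is bounded.

For $\gamma_0>-1/2$, which is the range where the Fisher information is finite, this follows from conditions (a) and (b) of Theorem 3.1 in PR. The majorant $\bar A$ lets us include exactly GEV data, for which $A\equiv0$. Condition 2.1 implies that $m\ge k^c$ eventually, for some $c>0$. We set $a(t)=tV'(t)$.

A *blocking* $\iota=(j,l)$ consists of the $l$ blocks $((i-1)j,ij]$, $i\le l$. Its maxima are
$$M_{j,i}=V(j/E_{j,i}),\qquad E_{j,i}=j\min_{(i-1)j<t\le ij}\xi_t .$$
For fixed $j$ the $E_{j,i}$ are iid copies of a standard exponential variable $E$. For a function $f$ with $\mathbb Ef(E)=0$ we write
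$$S_\iota(f)=l^{-1/2}\sum_{i\le l}f(E_{j,i}).$$
For an arbitrary fixed $L\ge2$, let
$$\mathcal J_k=\{(j,l): m/L\le j\le Lm,\ k/L\le l\le Lk\}.$$
We say that events hold *with high probability* (w.h.p.) if their probability is $1-O(k^{-c})$ for some $c>0$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.2 Inference

For $\theta=(\gamma,\mu,\sigma)\in\Theta=(-1,\infty)\times\mathbb R\times(0,\infty)$, let $G_\theta(z)=\exp\{-(1+\gamma(z-\mu)/\sigma)_+^{-1/\gamma}\}$, with log-density $\ell_\theta$. Following PR, the posterior $\Psi_\iota$ combines the GEV likelihood of the maxima of $\iota$ with the prior
$$\pi_{\rm sh}(\gamma)\,\pi_{\rm loc}\Big(\frac{\mu-\hat b_\iota}{\hat a_\iota}\Big)\,\pi_{\rm sc}\Big(\frac{\sigma}{\hat a_\iota}\Big)\frac1{\hat a_\iota^{2}},$$
where $\hat a_\iota$ and $\hat b_\iota$ are functions of those maxima.

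**Condition 2.2.**

(a) The probability densities $\pi_{\rm sh},\pi_{\rm loc},\pi_{\rm sc}$ are positive and continuous at $\gamma_0,0,1$, respectively.

(b) The functions $\pi_{\rm loc}((\cdot-t_2)/t_1)$ and $\pi_{\rm sc}(\cdot/t_1)$ have integrable majorants, uniformly for $(t_1,t_2)$ near $(1,0)$.

(c) For every $L$ there are numbers $\epsilon_k\to0$ such that, w.h.p., $|\hat a_\iota/a(j)-1|+|\hat b_\iota-V(j)|/a(j)\le\epsilon_k$ for all $\iota\in\mathcal J_k$.

This is Condition 3.2 of PR with continuity of the kernels added and consistency made uniform. Remark A.5 verifies (c) for quantile-matching estimators and for consistent local maximisers of the likelihood.

Put $\bar\theta_0=(\gamma_0,0,1)$ and $r_j(\theta)=(\gamma,(\mu-V(j))/a(j),\sigma/a(j))$. Let $\bar\Psi_\iota$ be the posterior law of $\sqrt l\,(r_j(\theta)-\bar\theta_0)$. Let $\hat\theta_\iota$ be the vector of marginal posterior medians, and let
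$$\Delta_\iota=\sqrt l\,\big(r_j(\hat\theta_\iota)-\bar\theta_0\big)$$
be its normalised error.

Write $q_\gamma(x)=(x^{-\gamma}-1)/\gamma$ and $q=q_{\gamma_0}$, so that $q(E)$ has law $G_{\bar\theta_0}$. Formulas at $\gamma_0=0$ are read by continuity. Differentiation shows that the score $h(x)=\partial_\theta\ell_{\bar\theta_0}(q(x))$ equals $\psi(x)-\int_0^x\psi$, where
$$\psi(x)=\begin{pmatrix}\log x\\0\\-1\end{pmatrix}+(1+\gamma_0)\begin{pmatrix}(x^{\gamma_0}-1-\gamma_0\log x)/\gamma_0^2\\ x^{\gamma_0}\\(1-x^{\gamma_0})/\gamma_0\end{pmatrix}.\tag{2.1}$$
The Fisher information is $I_0=\int_0^\infty\psi\psi^\top e^{-x}dx$. It is also minus the expected Hessian (Prescott and Walden, 1980). Our results involve
$$\omega(x)=1-\frac{2(x-1+e^{-x})}{x^2},\qquad \Gamma=I_0^{-1}\Big(\int_0^\infty\omega\,\psi\psi^\top e^{-x}dx\Big)I_0^{-1},\tag{2.2}$$
and the ellipsoid $\mathcal E=\{x\in\mathbb R^3:x^\top\Gamma^{-1}x\le1\}$. Since $0<\omega<1$, both $\Gamma$ and $I_0^{-1}-\Gamma$ are positive definite.

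## 3 Theory for varying block sizes

### 3.1 GEV parameters: uniform and almost sure properties

We first show that the shape of the posterior is stable across blockings.

**Theorem 3.1.** *Assume Conditions 2.1 and 2.2. There are a constant $C$ and numbers $\epsilon_k\to0$ such that, w.h.p., for all $\iota\in\mathcal J_k$ the posterior is well defined, $|\Delta_\iota|\le C\log k$, and*
$$\|\bar\Psi_\iota-\mathcal N(\Delta_\iota,I_0^{-1})\|_{\rm TV}\le\epsilon_k,\qquad |\Delta_\iota-I_0^{-1}S_\iota(h)|\le C\lambda_k+\epsilon_k .$$

Thus, however a blocking in $\mathcal J_k$ is chosen, the posterior looks normal and has the usual spread. Only its centre can go wrong. How far it can move depends on
$$N(\mathcal I)=\#\{\lfloor n/j\rfloor:(j,l)\in\mathcal I\},$$
the number of different block counts that the block sizes in $\mathcal I$ produce from $n$ observations.

**Theorem 3.2.** *Assume Conditions 2.1 and 2.2. Let $\mathcal I_k\subset\mathcal J_k$ be nonempty and deterministic, and put $N_k=N(\mathcal I_k)$.*

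*(a) If $N_k$ is bounded, then $\max_{\iota\in\mathcal I_k}|\Delta_\iota|=O_p(1)$.*

*(b) If $N_k\to\infty$, then $\{\Delta_\iota/\sqrt{2\log N_k}:\iota\in\mathcal I_k\}$ converges to $\mathcal E$ in Hausdorff distance, in probability.*

So the rate $k^{-1/2}$ of Theorem 3.3 in PR holds uniformly over $\mathcal I_k$ if and only if $N_k$ is bounded. No regularity of $\mathcal I_k$ is needed. For the block sizes $m,m+1,\ldots,m+d$ with $d\le m$, we have $N_k\asymp1+d\min(1,k/m)$.

For $\gamma_0=0$, evaluating (2.2) gives $\Gamma_{11}\approx0.17\,(I_0^{-1})_{11}$. To first order, the posterior of the tail index can then be moved by $0.41\sqrt{2\log N_k}$ posterior standard deviations in either direction.

The same phenomenon occurs with no selection at all, as data accumulate and the block size grows. Write $\Psi_k$ and $\Delta_k$ for the posterior and the error of the blocking $(m_k,k)$.

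**Theorem 3.3.** *Let $m_k=\lfloor\phi(k)\rfloor$, where $\phi>0$ is differentiable and $x\phi'(x)/\phi(x)\to\beta\in(0,\infty)$. Assume Conditions 2.1 and 2.2. Put*
$$b_k=\sqrt{2\min(1,\beta)\log k},\qquad c_*=\max_{x\in\mathcal E}\|x\|_1.$$
*Then the following hold almost surely.*

*(a) The sequence $\Delta_k/b_k$ is bounded and its set of limit points is $\mathcal E$.*

*(b) The posterior mass $\Psi_k\big(\|r_m(\theta)-\bar\theta_0\|_1>c\,b_k/\sqrt k\big)$ tends to $0$ if $c>c_*$, and has upper limit $1$ if $c<c_*$.*

*(c) If $m_k$ is instead rounded down to a power of two, then $\Delta_k=O(\sqrt{\log\log k})$.*

PR prove contraction in probability at radius $C_k/\sqrt k$ for every $C_k\to\infty$. By (b), the almost sure version is false whenever $C_k=o(\sqrt{\log k})$, and $c_*b_k$ is the exact boundary. The design $k=m/\sqrt{\log m}$ of their simulations has $\beta=1$. Part (c) shows that the loss comes from continually redrawing the block boundaries.

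Polynomial growth of $m_k$ is compatible with Condition 2.1(b) only if $\rho<0$. The other theorems also cover $\rho=0$.

### 3.2 Tail index and return levels: coverage after selection

Let $\mathcal M_k$ be a deterministic set of candidate block sizes with
$$\max_{j\in\mathcal M_k}|j/m-1|\to0.\tag{3.1}$$
We identify $j$ with the blocking $(j,\lfloor n/j\rfloor)$. A *rule* is a random element $\hat m$ of $\mathcal M_k$.

The target $\vartheta_0$ is either $\gamma_0$ or the return level $V(m/x_0)$, for a fixed $x_0>0$. The latter is the $e^{-x_0}$-quantile of $F_0^m$. With block size $j$, the corresponding functional of $\theta$ is $\gamma$ or $\mu+\sigma q_\gamma(jx_0/m)$, so all candidates estimate the same number. Fix $\alpha\in(0,1)$, and let $U_j$ be the posterior $(1-\alpha)$-quantile of the functional.

**Theorem 3.4.** *Assume Conditions 2.1 and 2.2, $\lambda_k\to0$ and (3.1). Put $D_k=(k/m)(\max\mathcal M_k-\min\mathcal M_k)$, and let $\check m$ minimise $U_j$ over $\mathcal M_k$.*

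*(a) If $D_k\to0$, then $\mathbb P(\vartheta_0\le U_{\hat m})\to1-\alpha$ for every sequence of rules $\hat m$.*

*(b) If $D_k\not\to0$, then $\liminf\mathbb P(\vartheta_0\le U_{\check m})<1-\alpha$.*

*(c) If $N(\mathcal M_k)\to\infty$, then $\mathbb P(\vartheta_0\le U_{\check m})\to0$.*

Part (a) also gives nominal coverage for the equal-tailed intervals in Corollaries 3.5 and 3.8 of PR. The relative freedom allowed in the block size is only $o(1/k)$. If $k\ge m$, a choice between $m$ and $m+1$ already invalidates upper credible bounds.

### 3.3 Selection by goodness of fit

The rule $\check m$ looks at the estimate. A goodness-of-fit rule seems safer, because at each block size the residuals are asymptotically independent of the estimate.

For $\nu\ge1$, take the plotting positions $\mathcal P_\nu=\{i2^{-\nu}:0<i<2^\nu\}$. Let $\hat F_j$ be the empirical distribution function of the maxima for block size $j$. The deviations of the probability plot from the diagonal are
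$$Y_j=\sqrt{\lfloor n/j\rfloor}\,\Big(\hat F_j\big(G^{\leftarrow}_{\hat\theta_j}(p)\big)-p\Big)_{p\in\mathcal P_\nu}.$$
Let $\hat m$ minimise a fixed norm of $Y_j$. This includes discretised Kolmogorov–Smirnov, Cramér–von Mises and Anderson–Darling statistics.

**Theorem 3.5.** *Assume Conditions 2.1 and 2.2 and $\lambda_k\to0$. For each fixed $N$, let $\mathcal M_k$ consist of $N$ block sizes that satisfy (3.1), with $k|j-j'|/m\to\infty$ for distinct $j,j'$. Let $\mathcal C_{\hat m}$ be the equal-tailed $(1-\alpha)$-credible interval at the selected block size. There is $v_\nu\ge1$, not depending on the norm, such that*
$$\lim_{N\to\infty}\lim_{k\to\infty}\mathbb P(\vartheta_0\in\mathcal C_{\hat m})=2\Phi\big(z_{\alpha/2}/\sqrt{v_\nu}\big)-1 .$$
*If the target is the tail index, then $v_\nu\to\infty$ as $\nu\to\infty$. The same holds for every return level if $\gamma_0\le1/2$.*

One may take $\mathcal M_k=\{m+i\lceil m/\sqrt k\rceil:1\le i\le N\}$. The explanation is that the residuals and the estimate are uncorrelated only through a cancellation. Their parts common to all block sizes are correlated, and their freshly drawn parts have the opposite covariance. Selection acts only on the fresh parts and undoes the cancellation. We give no rate for the divergence of $v_\nu$.

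## Appendix: Proofs

Throughout, $k$ is large and $c,C$ are positive constants that depend neither on $k$ nor on the blockings considered. Fix $s\in(\max(0,-\gamma_0),1/2)$ and $\delta>0$ such that $\kappa=1/2-(1+\delta)s>0$. Put
$$w(x)=x^{-s}+x^{|\gamma_0|+|\rho|+2},\qquad W(x)=(1+x)w(x),$$
$$T_k=[k^{-1-\delta},\log^2k],\qquad T_k'=[k^{-1-\delta}/2,\,2\log^2k].$$
Then $\mathbb E[(1+E)W(E)^2]<\infty$, and
$$\sup_{T_k'}W\le Ck^{1/2-\kappa},\quad \mathbb E[W(E);E\notin T_k]\le Ck^{-1/2-\kappa},\quad \mathbb E[W(E)^2;E\notin T_k]\le Ck^{-2\kappa}.\tag{A.1}$$

### A.1 One blocking

**Lemma A.1.** *For $x>0$, $|\theta-\bar\theta_0|\le c/w(x)$ and $i=1,2,3$, the $i$-th order derivatives of $\theta\mapsto\ell_\theta(q(x))$ are bounded by $CW(x)^i$. Also $|xh'(x)|\le CW(x)$.*

*Proof.* Let $\theta$ be complex with $d=|\theta-\bar\theta_0|\le2c/w(x)$. Put $z=q(x)$, $\zeta=(z-\mu)/\sigma$ and $\log y=-\gamma^{-1}\log(1+\gamma\zeta)$.

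If $\gamma_0\ne0$, then $1+\gamma\zeta=x^{-\gamma_0}\{1+O(d(1+x^{\gamma_0}))\}$. If $\gamma_0=0$, then $\log y=-z+O(d(1+z^2))$. In both cases, for small $c$, the function $\log(y/x)$ is holomorphic in $\theta$ and is $O(dw(x))=O(1)$. Hence
$$\ell_\theta(z)-\ell_{\bar\theta_0}(z)=-\log\sigma+(\gamma-\gamma_0)\log x+(1+\gamma)\log(y/x)-x(y/x-1)=O(1+x).$$
Cauchy's estimates give the first claim. The second follows from (2.1). ∎

The normalised maxima are $Z_{j,i}=(M_{j,i}-V(j))/a(j)=Q_j(E_{j,i})$, where $Q_j(x)=(V(j/x)-V(j))/a(j)$. The next lemma is a quantitative form of the contiguity theorem of PR. It does not need their bound on the density ratio.

**Lemma A.2.** *Let $(j,l)\in\mathcal J_k$. For $x\in T_k$ we have $Q_j(x)=q(xe^{v(x)})$ with $|v(x)|\le C\lambda_kk^{-1/2}w(x)$. Moreover, for every Borel set $B\subset\mathbb R^l$,*
$$\mathbb P\big((Z_{j,i})_{i\le l}\in B,\ \text{all }E_{j,i}\in T_k\big)\le C\,G_{\bar\theta_0}^{\otimes l}(B)^{1/2}.$$

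*Proof.* On $T_k$ we have $j/x\to\infty$ uniformly. Since $ta'(t)/a(t)=\gamma_0+A(t)$,
$$Q_j'(x)=-x^{-\gamma_0-1}e^{R(x)},\qquad R(x)=\int_x^1A(j/u)\,\frac{du}u .$$
Fix $0<s'<s-\max(0,-\gamma_0)$. Potter's bounds give $|R(x)|\le C\bar A(m)(x^{-s'}+x^{|\rho|+1})$, which is $o(1)$ uniformly on $T_k$. Integrating from $1$,
$$x^{\gamma_0}|Q_j(x)-q(x)|\le C\bar A(m)\Big|\int_x^1(x/u)^{\gamma_0}(u^{-s'}+u^{|\rho|+1})\frac{du}u\Big|\le C\bar A(m)w(x)=o(1).$$
Since $x^{\gamma_0}\{q(xe^v)-q(x)\}=q(e^v)$, the first claim follows.

At the point $Q_j(x)$, the log-ratio of the density of $Z_{j,i}$ to that of $G_{\bar\theta_0}$ is
$$\Lambda(x)=x(e^{v(x)}-1)-(1+\gamma_0)v(x)-R(x).$$
On $T_k$ we have $|\Lambda|\le Ck^{-1/2}W\le1$. Also
$$\mathbb E[e^{-\Lambda(E)};E\in T_k]=G_{\bar\theta_0}(Q_j(T_k))\ge1-1/k.$$
The inequality $e^\Lambda\le2+2\Lambda^2-e^{-\Lambda}$ then gives $\mathbb E[e^{\Lambda(E)};E\in T_k]\le1+C/k$. By the Cauchy–Schwarz inequality, the probability in the statement is at most $G_{\bar\theta_0}^{\otimes l}(B)^{1/2}(1+C/k)^{l/2}$. ∎

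Fix an integrable function $\pi^*\ge0$ on $\Theta$, and put $\eta=\kappa/5$. For a sample $z_1,\ldots,z_l$, let $\mathcal L$ be its likelihood, $\hat F$ its empirical distribution function and $S=l^{-1/2}\sum_i\partial_\theta\ell_{\bar\theta_0}(z_i)$. Call the sample *regular* if:

- (R1) $\|\hat F-G_{\bar\theta_0}\|_\infty\le k^{-1/2}\log k$ and $|S|\le\log k$;
- (R2) $\big|\log\{\mathcal L(\bar\theta_0+u/\sqrt l)/\mathcal L(\bar\theta_0)\}-u^\top S+u^\top I_0u/2\big|\le k^{-\kappa/20}$ for all $|u|\le k^\eta$;
- (R3) $\int_{\sqrt l|\theta-\bar\theta_0|>k^\eta}\{\mathcal L(\theta)/\mathcal L(\bar\theta_0)\}\,\pi^*(\theta)\,d\theta\le k^{-2}$.

**Lemma A.3.** *For each $\iota=(j,l)\in\mathcal J_k$, outside an event of probability at most $Ce^{-c\log^2k}$, the following holds. If all $E_{j,i}$ lie in $T_k$, then $(Z_{j,i})_{i\le l}$ is regular and $|S-S_\iota(h)|\le C\lambda_k$.*

*Proof.* First consider an exact GEV sample $z_i=q(E_i)$, on the event that all $E_i$ lie in $T_k'$. Each assertion below fails on this event with probability at most $Ce^{-c\log^2k}$.

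Property (R1) follows from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, from Bernstein's inequality applied to $h1_{T_k'}$, and from (A.1).

After truncation to $T_k'$, the function $W^2$ and the entries of the Hessian are bounded by $Ck^{1-2\kappa}$, and so are their variances. By Bernstein's inequality and (A.1), their sample means lie within $Ck^{-\kappa/2}$ of their untruncated expectations. Lemma A.1 applies throughout the ball $|u|\le k^\eta$. The error in Taylor's formula is therefore at most
$$Ck^{2\eta-\kappa/2}+Ck^{3\eta}l^{-3/2}\max_iW(E_i)\sum_iW(E_i)^2\le Ck^{-\kappa/10}.$$
This gives (R2).

The parameter $\theta$ is a smooth function of the quantiles of $G_\theta$ at the levels $e^{-1},e^{-1/2},e^{-1/4}$. Indeed, the first quantile is $\mu$, the ratio of the two spacings is $2^\gamma$, and the first spacing is $\sigma q_\gamma(1/2)$. It follows that
$$\|G_\theta-G_{\bar\theta_0}\|_\infty\ge c\min(1,|\theta-\bar\theta_0|).$$
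So for $\theta$ in the range of (R3), the first event in (R1) has $G_\theta^{\otimes l}$-probability at most $2e^{-ck^{2\eta}}$, by the DKW inequality. By Fubini's theorem, the expectation of the integral in (R3) on that event is at most $2e^{-ck^{2\eta}}\int\pi^*$. Markov's inequality gives (R3).

Lemma A.2 transfers these bounds to $(Z_{j,i})$, because $xe^{v(x)}\in T_k'$ for $x\in T_k$. Finally, Lemmas A.1 and A.2 give
$$|S-S_\iota(h)|\le l^{-1/2}\sum_i\big|h(E_{j,i}e^{v(E_{j,i})})-h(E_{j,i})\big|\le C\lambda_k\,l^{-1}\sum_iW(E_{j,i})^2 .$$
The last mean is bounded, by the Bernstein bound already used. ∎

### A.2 All blockings

The set $\mathcal J_k$ can have more than polynomially many elements in $k$, so a union bound needs a preliminary reduction.

**Lemma A.4.** *Every $\mathcal I\subset\mathcal J_k$ has a deterministic subset $\mathcal I'$ with $\#\mathcal I'\le Ck^6$ and $N(\mathcal I')=N(\mathcal I)$ such that, w.h.p. and uniformly in $\mathcal I$:*

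*(i) $E_{j,i}\in T_k$ for all $m/L\le j\le Lm$ and $i\le Lk$;*

*(ii) every $(j,l)\in\mathcal I$ has the same maxima as some $(j',l)\in\mathcal I'$ with $|j-j'|\le m/k^5$ and $|S_{(j,l)}(h)-S_{(j',l)}(h)|\le Ck^{-4}$.*

*Proof.* Except with probability $L^3k^{-\delta}$, all $\xi_t$ with $t\le L^2n$ exceed $Lk^{-1-\delta}/m$. Every block contains one of $Ck$ fixed intervals of length $\lfloor m/(2L)\rfloor$. Except with probability $Cke^{-c\log^2k}$, each of these intervals contains a $t$ with $\xi_t\le\log^2k/(Lm)$. This proves (i).

Call $t$ *marked* if $\xi_t\le L\log^2k/m$. Under (i), every block minimum of $\xi$ occurs at a marked time. Hence the vector of the first $\lfloor Lk\rfloor$ block minima can change from $j$ to $j+1$ only if one of the intervals $(ij,i(j+1)]$, $i\le Lk$, contains a marked time.

Split $[m/L,Lm]$ into at most $Ck^5$ cells of length at most $m/k^5$. As $i$ varies and $j,j+1$ range over one cell, these intervals are pairwise disjoint and have total length at most $Cm/k^3$. Two changes within the cell thus have probability at most $Ck^{-6}\log^4k$. So w.h.p. every cell contains at most one change.

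For each $l$ and each cell, put in $\mathcal I'$ the elements $(j,l)\in\mathcal I$ with the smallest and largest $j$ in that cell. Add one element for each value of $\lfloor n/j\rfloor$. Every $(j,l)\in\mathcal I$ then shares its block minima with some $(j',l)\in\mathcal I'$ in its cell. For this pair, $E_{j,i}/E_{j',i}=j/j'=1+O(k^{-5})$. Lemma A.1 and (A.1) bound the difference of the scores. ∎

*Proof of Theorem 3.1.* Put $t_1=\hat a_\iota/a(j)$ and $t_2=(\hat b_\iota-V(j))/a(j)$. In the coordinates $r_j(\theta)$, the prior density is
$$\pi_{\rm sh}(\gamma)\,t_1^{-2}\,\pi_{\rm loc}((\mu-t_2)/t_1)\,\pi_{\rm sc}(\sigma/t_1).$$
By Condition 2.2, w.h.p. and for all $\iota$, it is bounded by a fixed integrable $\pi^*$. It also converges uniformly to a positive constant on the ball $|u|\le k^\eta$.

Apply Lemma A.4 to $\mathcal I=\mathcal J_k$, and Lemma A.3 with a union bound to $\mathcal I'$. W.h.p. all samples indexed by $\mathcal I'$ are regular.

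For such a sample, (R2) shows that the posterior density on the ball is proportional to that of $\mathcal N(I_0^{-1}S,I_0^{-1})$, up to a uniform factor $1+o(1)$. By (R1), this normal law gives the ball mass $1-o(1)$. The prior integral of $\mathcal L(\theta)/\mathcal L(\bar\theta_0)$ over the ball is at least $ck^{-3/2}$. By (R3), the integral over the complement is at most $k^{-2}$. Hence the total variation distance to the normal law is uniformly $o(1)$, and so is $|\Delta_\iota-I_0^{-1}S|$. Together with Lemma A.3, this proves the theorem on $\mathcal I'$.

Any other blocking has the same posterior as its partner in Lemma A.4(ii). Both $a(j)/a(j')-1$ and $(V(j)-V(j'))/a(j')$ are $O(k^{-5})$. The conclusions therefore carry over with an additional error $o(1)$. ∎

**Remark A.5.** The regularity of the samples was proved without Condition 2.2(c). By (R1) and Lemma A.4, that condition holds for the estimators that match the empirical quantiles at the levels $e^{-1},e^{-1/2},e^{-1/4}$. By (R1) and (R2), the maximum of the likelihood over the ball $|u|\le k^\eta$ is attained in its interior. So the condition also holds for these local maximisers.

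### A.3 Covariance across blockings

Let $L^2=L^2((0,\infty),e^{-x}dx)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $L_0^2$ be its subspace of centred functions. The map
$$\mathcal Rf(x)=f(x)-\mathbb E[f(E)\mid E>x]$$
is unitary from $L_0^2$ onto $L^2$, with inverse $\varphi\mapsto\varphi-\int_0^{\cdot}\varphi$ (Ritov and Wellner, 1988; Efron and Johnstone, 1990). In particular, $\mathcal Rh=\psi$.

Let $\mathcal F$ be the linear span of the components of $h$ and of the functions $\chi_p(x)=1\{x>-\log p\}-p$, $0<p<1$. Define
$$[f,g]=\int_0^\infty\omega\,\mathcal Rf\,\mathcal Rg\,e^{-x}dx,\qquad \varrho(z)=z\int_0^\infty\mathcal Rf\,\mathcal Rg\,e^{-(2-z)x}dx\quad(0\le z\le1).$$
Let $H_{f,g}$ be the $1$-periodic function that equals $\varrho(z)+\varrho(1-z)$ on $[0,1]$. For $f,g\in\mathcal F$ it is Lipschitz. Since $2\int_0^1ze^{-(1-z)x}dz=1-\omega(x)$,
$$\int_0^1H_{f,g}=\langle f,g\rangle-[f,g].\tag{A.2}$$
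For $f=g\ne0$ and $0<z<1$ we have $0<\varrho(z)<z\|f\|^2$. Hence $0<H_{f,f}<\|f\|^2$ off the integers.

**Lemma A.6.** *Let $f,g\in\mathcal F$, and let $\iota=(j,l)$ and $\iota'=(j',l')$ belong to $\mathcal J_k$. Put $t=|n/j-n/j'|$ and $\varepsilon=|j-j'|/m+|l-l'|/k$.*

*(a) $\mathbb E(S_\iota(f)-S_{\iota'}(f))^2\le C(t+|l-l'|/k)$.*

*(b) If $j<j'$, put $y=l(j'-j)/j$, so that $y\asymp t$. Then*
$$\mathbb E\,S_\iota(f)S_{\iota'}(g)=\frac1y\int_0^yH_{f,g}+O\Big(\sqrt\varepsilon+\frac1k\Big)=\langle f,g\rangle-[f,g]+O\Big(\sqrt\varepsilon+\frac1t\Big).$$

*Proof.* For a set $B$ of times, put $E_B=\#B\cdot\min_B\xi$. We need two facts.

First, the processes $\mathsf M_i(x)=1\{\xi_i\le x\}-\min(\xi_i,x)$ are orthogonal martingales. If $\#B=j$, the formula for $\mathcal R^{-1}$ gives
$$f(E_B)=\sum_{i\in B}\int_0^\infty\mathcal Rf(jx)\,1\{\min_B\xi\ge x\}\,d\mathsf M_i(x).$$
If also $\#B'=j$ and $\#(B\cap B')=zj$, the martingale isometry yields
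$$\mathbb Ef(E_B)g(E_{B'})=zj\int_0^\infty\mathcal Rf(jx)\,\mathcal Rg(jx)\,e^{-(2-z)jx}dx=\varrho(z).\tag{A.3}$$

Second, if $B\subset B'$ and $\#B/\#B'=1-z\ge1/2$, then
$$\mathbb E(f(E_B)-f(E_{B'}))^2\le Cz.\tag{A.4}$$
To see this, suppose first that the minimum over $B'$ lies in $B$. Then $E_B=(1-z)E_{B'}$. The bound $\mathbb E(f((1-z)E)-f(E))^2\le Cz$ holds for $h$ by Lemma A.1, and directly for $\chi_p$. The complementary event is independent of $E_{B'}$ and has probability $z$. Its conditional probability given $E_B$ is at most $2zE_B$. So it contributes at most $Cz\,\mathbb E[(1+E)f(E)^2]$.

Now change $l'$ to $l$ at a fixed block size. This changes the sum by $O(\sqrt{|l-l'|/k})$ in $L^2$, so we may assume $l=l'$. Let $d=j'-j>0$.

For (a) we may assume $ld\le j/4$, since otherwise $t\ge c$. The intersection of the two $i$-th blocks then misses a fraction at most $ld/j$ of either block. By (A.4), the differences $f(E_{j,i})-f(E_{j',i})$ have variance at most $Ct$. They are centred and $1$-dependent, which proves (a).

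For (b) we may assume $d\le j/4$. Shorten every block of $\iota'$ to its first $j$ points. By (A.4), this changes $S_{\iota'}(g)$ by $O(\sqrt{d/j})$ in $L^2$.

The shortened block $(ij',ij'+j]$ meets two consecutive blocks of size $j$ in the proportions $1-z_i$ and $z_i$, where $z_i$ is the fractional part of $id/j$. Both of these blocks belong to $\iota$ for all but $O(1+ld/j)$ values of $i$. By (A.3), the covariance is
$$l^{-1}\sum_{i=0}^{l-1}H_{f,g}(id/j)+O\big(\sqrt{d/j}+1/k\big).$$
This Riemann sum is within $O(d/j)$ of $y^{-1}\int_0^yH_{f,g}$. The second equality in (b) follows from periodicity, (A.2) and $t\le Ck$. ∎

We also need a finite-dimensional limit. Take a fixed number of blockings in $\mathcal J_k$ and of functions in $\mathcal F$. Group the summands according to the interval of length $m$ in which their block starts. The resulting array has a bounded dependence range, and its terms multiplied by $\sqrt k$ are uniformly square integrable. Lindeberg's theorem holds for such arrays (Orey, 1958). Thus **the variables $S_\iota(f)$ are jointly asymptotically normal whenever their covariances converge.**

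### A.4 The law of the logarithm

Fix $u\ne0$, and put $f=u^\top I_0^{-1}h$ and $\tau^2=[f,f]=u^\top\Gamma u$. Write $S_\iota=S_\iota(f)$, and let $(\mathsf G_\iota)$ be a centred Gaussian family with the same covariances.

We use the following case of Proposition 2.1 of Chernozhukov et al. (2017). Consider a sum of $R\ge4$ independent centred vectors in $\mathbb R^p$, $p\ge3$, whose entries are bounded by $b$. Suppose the coordinates of the sum have variances in $[c,C]$. Then its probabilities of rectangles differ from those of the Gaussian vector with the same covariance by $O((b^2\log^7(pR))^{1/6})$.

**Lemma A.7.** *Uniformly over nonempty $\mathcal I\subset\mathcal J_k$, the Lévy distance between the laws of $\max_{\mathcal I}S_\iota$ and $\max_{\mathcal I'}\mathsf G_\iota$ is $O(k^{-c})$.*

*Proof.* By Lemma A.4 we may replace $\mathcal I$ by $\mathcal I'$. Cut the time axis into segments of length $m\lceil k^{\kappa/2}\rceil$. Obtain $\tilde S_\iota$ from $S_\iota$ by replacing $f$ with $f1_{T_k}-\mathbb E(f1_{T_k})(E)$ and deleting the blocks that straddle two segments.

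The deleted terms are independent, are bounded by $Ck^{-\kappa}$, and have total variance at most $Ck^{-\kappa/2}$. By Bernstein's inequality, (A.1) and Lemma A.4(i), w.h.p. $\max_{\mathcal I'}|S_\iota-\tilde S_\iota|\le k^{-\kappa/8}$. Also $\mathbb E(S_\iota-\tilde S_\iota)^2\le Ck^{-\kappa/2}$.

Let $(\mathsf G,\tilde{\mathsf G})$ be jointly Gaussian with the covariances of $(S,\tilde S)$. By a union bound, w.h.p. $\max_{\mathcal I'}|\mathsf G_\iota-\tilde{\mathsf G}_\iota|\le k^{-\kappa/8}$.

Finally, $(\tilde S_\iota)_{\iota\in\mathcal I'}$ is a sum of independent vectors, one for each segment, with entries bounded by $Ck^{-\kappa/2}$. Its dimension is at most $Ck^6$, and we repeat a coordinate if there are fewer than three. The quoted result compares $\max\tilde S_\iota$ with $\max\tilde{\mathsf G}_\iota$. ∎

**Proposition A.8.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all large $k$, all nonempty $\mathcal I\subset\mathcal J_k$ and all $x\ge0$,*
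$$\mathbb P\Big(\big|\max_{\iota\in\mathcal I}u^\top\Delta_\iota-\tau\sqrt{2\log N}\big|>\epsilon\sqrt{\log N}+C_\epsilon+x\Big)\le2e^{-cx^2}+Ck^{-c},$$
*where $N=N(\mathcal I)$.*

*Proof.* By Theorem 3.1, Lemma A.7 and Gaussian concentration, it suffices to prove
$$\big|\mathbb E\max_{\mathcal I'}\mathsf G_\iota-\tau\sqrt{2\log N}\big|\le\epsilon\sqrt{\log N}+C_\epsilon.\tag{A.5}$$

We use the Sudakov–Fernique inequality and two further Gaussian bounds (see Boucheron, Lugosi and Massart, 2013). First, for a centred Gaussian family with variances at most $\sigma^2$, concentration gives
$$\mathbb E\max_{B_1\cup\dots\cup B_P}\le\max_{i\le P}\mathbb E\max_{B_i}+\sigma\sqrt{2\log P}.\tag{A.6}$$
Second, suppose the points $(n/j,l/k)$, $(j,l)\in B$, form a set of diameter $D$. For $\iota_0\in B$, Dudley's entropy bound and Lemma A.6(a) give
$$\mathbb E\max_{\iota\in B}|\mathsf G_\iota-\mathsf G_{\iota_0}|\le C\sqrt D.\tag{A.7}$$

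Fix a small $\zeta>0$. Partition $\mathcal I'$ into at most $C_\zeta$ *classes*, within each of which:

- $|j-j'|/m+|l-l'|/k\le\zeta^2$;
- the fractional parts of $n/j$ differ by at most $\zeta^2$;
- $\lfloor n/j\rfloor$ is constant modulo $\lceil1/\zeta\rceil+1$.

Split each class into *groups* according to the value of $\lfloor n/j\rfloor$, and choose one representative from each group.

Two representatives of the same class have $t\ge1/\zeta$. So Lemma A.6(b) gives $\mathbb E(\mathsf G_\iota-\mathsf G_{\iota'})^2=2\tau^2+O(\zeta)$. Suppose the class has $N'$ groups, and apply the Sudakov–Fernique inequality in both directions. The expected maximum over its representatives is $\tau+O(\zeta)$ times that of $N'$ independent standard normal variables. The latter lies between $(1-\zeta)\sqrt{2\log N'}-C_\zeta$ and $\sqrt{2\log N'}$. Some class has $N'\ge N/C_\zeta$, which proves the lower bound in (A.5) for small $\zeta$.

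For the upper bound, every class has $N'\le N$. The difference between $\mathsf G_\iota$ and the value at its representative has variance at most $C\zeta^2$. By (A.7) and (A.6), the expected maximum of these differences over a class is at most $C+C\zeta\sqrt{\log N}$. A second use of (A.6), over the classes, adds a constant depending on $\zeta$. This proves (A.5). ∎

*Proof of Theorem 3.2.* Part (a) follows from Proposition A.8 with $u$ ranging over the signed coordinate vectors.

For (b), take a rational $a\in(0,1]$ and choose $\mathcal I_k^a\subset\mathcal I_k$ with $N(\mathcal I_k^a)=\lceil N_k^a\rceil$, where $\mathcal I_k^1=\mathcal I_k$. Put $B_k^a=\{\Delta_\iota/\sqrt{2\log N_k}:\iota\in\mathcal I_k^a\}$. By Proposition A.8,
$$\max_{x\in B_k^a}u^\top x\to\sqrt{a\,u^\top\Gamma u}=\max_{x\in\sqrt a\,\mathcal E}u^\top x\tag{A.8}$$
in probability. Every subsequence has a further subsequence along which (A.8) holds almost surely for all rational $a$ and $u$.

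Along it, the sets $B_k^a$ are uniformly bounded, so (A.8) extends to all $u$. Every limit point of a sequence $x_k\in B_k^a$ therefore lies in $\sqrt a\,\mathcal E$. Each boundary point of $\sqrt a\,\mathcal E$ is the unique maximiser of some linear form over that set. It is thus the limit of the maximisers of that form over $B_k^a\subset B_k^1$. These boundary points are dense in the compact set $\mathcal E$. Hence $B_k^1\to\mathcal E$ in Hausdorff distance. ∎

*Proof of Theorem 3.3.* For $K=2^i$, put $\mathcal I_K=\{(m_k,k):K\le k<2K\}$. For a suitable $L$, this set lies in $\mathcal J_K$.

As $k$ runs through this range, $Km_K/m_k$ decreases from $K$ to $(2^{-\beta}+o(1))K$. Its steps are at most $C(1+K/m_K)$, because $m_{k+1}-m_k\le1+Cm_K/K$. Hence $N(\mathcal I_K)\ge c\min(K,m_K)$. Clearly $N(\mathcal I_K)\le C\min(K,m_K)$ as well. So $\sqrt{2\log N(\mathcal I_K)}/b_k\to1$ uniformly over the range.

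Take $x=\epsilon\sqrt{\log K}$ in Proposition A.8. The resulting bounds are summable in $i$. By the Borel–Cantelli lemma, (A.8) holds almost surely along $K=2^i$. The preceding argument shows that $\{\Delta_k/b_k:2^i\le k<2^{i+1}\}\to\mathcal E$ almost surely, which proves (a).

The exceptional probabilities in Theorem 3.1 are also summable along $2^i$. So almost surely the posterior law of $\sqrt k(r_m(\theta)-\bar\theta_0)-\Delta_k$ converges to $\mathcal N(0,I_0^{-1})$. Part (b) then follows from (a).

In (c), $N(\mathcal I_K)$ is bounded. Apply Proposition A.8 with $x=C\sqrt{\log\log K}$ and $C$ large enough to make the bounds summable. ∎

### A.5 Coverage

Let $d=(1,0,0)^\top$ for the tail index, and $d=(\partial_\gamma q_{\gamma_0}(x_0),1,q(x_0))^\top$ for the return level. Put $f=d^\top I_0^{-1}h$, so that $\|f\|^2=d^\top I_0^{-1}d$.

In the coordinates $r_j$, the true return level is $Q_j(jx_0/m)$. By Lemma A.2, it equals $q(jx_0/m)+o(k^{-1/2})$. The gradient of the functional at $\bar\theta_0$ tends to $d$ uniformly over $\mathcal M_k$, and its second derivatives are locally bounded. By Theorem 3.1, w.h.p. and for all $j\in\mathcal M_k$,
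$$\vartheta_0\le U_j\iff S_j(f)+z_\alpha\|f\|+\mathrm{rem}_j\ge0,\qquad|\mathrm{rem}_j|\le\epsilon_k'(1+|\Delta_j|),\tag{A.9}$$
for some deterministic $\epsilon_k'\to0$.

*Proof of Theorem 3.4.* (a) The points $(n/j,\lfloor n/j\rfloor/k)$ form a set whose diameter tends to zero. Apply (A.7) and Lemma A.7 to $f$ and to $-f$. Both $\max_jS_j(f)$ and $\min_jS_j(f)$ converge in law to $\mathcal N(0,\|f\|^2)$. So does $S_{\hat m}(f)$, which lies between them. Eventually $N(\mathcal M_k)\le2$, so the remainders in (A.9) are uniformly $o_p(1)$ by Theorem 3.2(a).

(b) Let $j$ and $j'$ be the smallest and largest candidates. Along a subsequence, the quantity $y$ of Lemma A.6(b) converges in $(0,\infty]$. Since $0<H_{f,f}<\|f\|^2$ off the integers, $(S_j(f),S_{j'}(f))/\|f\|$ converges to a pair $(Z,Z')$ of standard normal variables with correlation in $(0,1)$. By (A.9), the upper limit of the coverage along the subsequence is at most
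$$\mathbb P(Z\ge-z_\alpha,\ Z'\ge-z_\alpha)<1-\alpha.$$

(c) Put $N=N(\mathcal M_k)$. By Theorems 3.1 and 3.2(b), $\min_jS_j(f)/\sqrt{2\log N}\to-\sqrt{d^\top\Gamma d}<0$ in probability. The remainders in (A.9) are uniformly $o_p(\sqrt{\log N})$. ∎

*Proof of Theorem 3.5.* **Step 1: residuals.** Let $g_p=\chi_p-\langle\chi_p,h\rangle^\top I_0^{-1}h$. This is the projection of $\chi_p$ on the orthogonal complement $\mathcal T^\perp$ of the components of $h$ in $L_0^2$.

Let $\hat z$ be the normalised fitted $p$-quantile for a candidate $j$ with $l$ blocks. The gradient of $\theta\mapsto G_\theta(q(-\log p))$ at $\bar\theta_0$ is $\langle\chi_p,h\rangle$. By Theorem 3.1 and the delta method,
$$G_{\bar\theta_0}(\hat z)=p-l^{-1/2}\langle\chi_p,h\rangle^\top I_0^{-1}S_j(h)+o_p(k^{-1/2}).$$
By Lemma A.2, the distribution function of $Z_{j,i}$ is within $o(k^{-1/2})$ of $G_{\bar\theta_0}$ near $q(-\log p)$. Asymptotic equicontinuity of the uniform empirical process now gives
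$$Y_j=(S_j(g_p))_{p\in\mathcal P_\nu}+o_p(1).$$

**Step 2: the limit in $k$.** Let $\mathcal G_\nu$ be the span of the $g_p$, $p\in\mathcal P_\nu$. Work on the span of $f$ and $\mathcal G_\nu$. By Section A.3, the maps $S_j(\cdot)$ of the $N$ candidates converge jointly to $\mathbb S_i=\mathbb C+\mathbb X_i$, $i\le N$. Here $\mathbb C,\mathbb X_1,\mathbb X_2,\ldots$ are independent centred Gaussian linear forms. Each $\mathbb X_i$ has covariance $[\cdot,\cdot]$, and $\mathbb C$ has covariance $\langle\cdot,\cdot\rangle-[\cdot,\cdot]$.

The $g_p$ jump at different points, so they are linearly independent. Hence $\mathbb X_i$ is nondegenerate on $\mathcal G_\nu$, and the norm of $(\mathbb S_i(g_p))_p$ has almost surely a unique minimiser $\hat\imath$. By continuous mapping and (A.9), the coverage tends to
$$\mathbb P\big(|\mathbb S_{\hat\imath}(f)|\le z_{\alpha/2}\|f\|\big).$$

**Step 3: the limit in $N$.** Let $g_\nu^*$ be the projection of $f$ on $\mathcal G_\nu$ for the inner product $[\cdot,\cdot]$, and put $f_\nu=f-g_\nu^*$. Each $\mathbb X_i(f_\nu)$ is uncorrelated with the restriction of $\mathbb X_i$ to $\mathcal G_\nu$. So the family $(\mathbb X_i(f_\nu))_i$ is independent of $(\mathbb C,\hat\imath)$. Therefore $\mathbb S_{\hat\imath}(f_\nu)$ has exactly the law $\mathcal N(0,\|f_\nu\|^2)$.

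Given $\mathbb C$, the vectors $(\mathbb S_i(g_p))_p$ are iid with full support. So $\mathbb S_{\hat\imath}(g_\nu^*)\to0$ almost surely as $N\to\infty$. Since $f$ is orthogonal to $\mathcal G_\nu$ in $L^2$, the stated limit holds with
$$v_\nu=\|f_\nu\|^2/\|f\|^2=1+\|g_\nu^*\|^2/\|f\|^2 .$$

**Step 4: divergence.** Suppose $v_\nu\not\to\infty$. Then a subsequence of $f_\nu$ converges weakly to some $f_\infty\in L_0^2$. This limit satisfies $\langle f_\infty,h\rangle=\langle f,h\rangle=d\ne0$. It also satisfies $[f_\infty,g]=0$ for every $g\in\bigcup_\nu\mathcal G_\nu$, and this union is dense in $\mathcal T^\perp$.

As $\mathcal R$ is unitary, $\omega\,\mathcal Rf_\infty$ is a linear combination of the components of $\psi$. By (2.1), it is a combination of $1$, $\log x$ and $x^{\gamma_0}$, with $\log^2x$ in place of the last when $\gamma_0=0$.

Now $\omega(x)\sim x/3$ as $x\downarrow0$, and $\mathcal Rf_\infty$ is square integrable. This forces $\omega\,\mathcal Rf_\infty=c_0x^{\gamma_0}$, with $c_0=0$ unless $\gamma_0>1/2$. If $\gamma_0>1/2$ and the target is the tail index, the second coordinate of $\langle f_\infty,h\rangle=d$ reads
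$$c_0(1+\gamma_0)\int_0^\infty\frac{x^{2\gamma_0}}{\omega(x)}\,e^{-x}dx=0,$$
so again $c_0=0$. In both cases $f_\infty=0$, which contradicts $d\ne0$. ∎

## References

Belzile, L. R. and Davison, A. C. (2026). How long should a block be? arXiv:2605.12760.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bücher, A. and Segers, J. (2018). Inference for heavy tailed stationary time series based on sliding blocks. *Electronic Journal of Statistics* 12.

Carl, D. L., Padoan, S. A. and Rizzelli, S. (2025). Asymptotic theory for the likelihood-based block maxima method in time series. arXiv:2506.17448.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45.

Dombry, C. (2015). Existence and consistency of the maximum likelihood estimators for the extreme value index within the block maxima framework. *Bernoulli* 21.

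Dombry, C. and Ferreira, A. (2019). Maximum likelihood estimators based on the block maxima method. *Bernoulli* 25.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics* 18.

Hall, P. and Welsh, A. H. (1985). Adaptive estimates of parameters of regular variation. *Annals of Statistics* 13.

Hu, T.-C. and Weber, N. C. (1992). On the rate of convergence in the strong law of large numbers for arrays. *Bulletin of the Australian Mathematical Society* 45.

Orey, S. (1958). A central limit theorem for $m$-dependent random variables. *Duke Mathematical Journal* 25.

Padoan, S. A. and Rizzelli, S. (2022). Empirical Bayes inference for the block maxima method. arXiv:2204.04981. Statement numbers refer to the April 2022 version.

Prescott, P. and Walden, A. T. (1980). Maximum likelihood estimation of the parameters of the generalized extreme-value distribution. *Biometrika* 67.

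Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemporary Mathematics* 80.

Robert, C. Y., Segers, J. and Ferro, C. A. T. (2009). A sliding blocks estimator for the extremal index. *Electronic Journal of Statistics* 3.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4.

Vidagbandji, L. M., Berred, A., Bertelle, C. and Amanton, L. (2026). Penalized estimation of GEV parameters for extreme quantile regression. arXiv:2603.24153.

Zou, N., Volgushev, S. and Bücher, A. (2021). Multiple block sizes and overlapping blocks for multivariate time series extremes. *Annals of Statistics* 49.
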